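\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\bbr}{\mathbb R}
\newcommand{\HN}{\mathbb H_N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Efron--Stein Inequalities in Convex Order: Scalars and Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
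Let $S$ be an integrable function of independent random variables, with values in the Hermitian matrices, and let $\Delta_iS$ be its variation when the $i$-th variable is resampled. We prove that
$\E\tr\Phi(S-\E S)\le \E\tr\Phi\big(C\sum_i\eps_i\Delta_iS\big)$
for every convex $\Phi:\bbr\to\bbr$, where the $\eps_i$'s are independent signs and $C$ is an absolute constant. The iterated jackknife bounds on the remainders of the Hoeffding expansion extend in the same way, with constant $C^k$ at order $k$. In particular, Pisier's inequality on the hypercube holds in $L^p(S_p)$ with a constant independent of both the dimension and $p$. Applications to tail bounds under a first moment assumption, to higher order concentration and to Poisson functionals are given.
\end{abstract}

\section{Introduction and preliminary results}

The Efron--Stein inequality compares the second moment of a centered function of independent variables with that of a Rademacher sum. We show below that, up to an absolute constant, the comparison holds for all convex functions at once, and for matrices of any size.

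Our notation follows Deslandes and Houdr\'e \cite{DH}. The vector $X=(X_1,\dots,X_n)$ has independent coordinates, with values in arbitrary measurable spaces, and $X'$ is an independent copy of $X$. The uniform signs $\eps_0,\dots,\eps_n$ are independent, and independent of $(X,X')$. We write $\HN$ for the Hermitian $N\times N$ matrices, and $S=S(X)$ is an integrable $\HN$-valued function. For $J\subset\{1,\dots,n\}$, $S^J$ is obtained from $S$ by substituting $X_j'$ for $X_j$, $j\in J$. Set
\[
\Delta_iS:=S-S^{\{i\}},\qquad \Delta_IS:=\sum_{J\subset I}(-1)^{|J|}S^J,
\]
and define the randomized jackknives
\[
R:=\sum_{i=1}^n\eps_i\Delta_iS,\qquad R_k:=\eps_0\sum_{|I|=k}\Big(\prod_{i\in I}\eps_i\Big)\Delta_IS .
\]
For $N=1$, the inequality of Efron--Stein and Steele \cite{ES,St} reads $\Var S\le\frac12\E R^2$. When $S$ is a sum of independent terms, $R$ has the law of $S(X)-S(X')$, and Jensen's inequality gives $\E\Phi(S-\E S)\le\E\Phi(R)$ for every convex $\Phi$. This is the symmetrization inequality, on which many bounds for independent sums rest. Our main result removes the assumption that $S$ is a sum.

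\begin{thm}\label{main}
There is an absolute constant $C$ such that, for all $n$, $N$, $X$ and $S$ as above and every convex $\Phi:\bbr\to\bbr$,
\begin{equation}\label{eq:main}
\E\tr\Phi(S-\E S)\le\E\tr\Phi\Big(C\sum_{i=1}^n\eps_i\Delta_iS\Big).
\end{equation}
\end{thm}

Next, let $\E^{(i)}$ integrate out $X_i$ and let $d_i:=Id-\E^{(i)}$. The Hoeffding components of $S$, and the remainders of its expansion, are
\[
S_I:=\prod_{i\in I}d_i\prod_{j\notin I}\E^{(j)}S,\qquad S_{\ge k}:=\sum_{|I|\ge k}S_I .
\]

\begin{thm}\label{iter}
There is an absolute constant $C$ such that, in the same setting, for all $k\in\{1,\dots,n\}$ and every convex $\Phi:\bbr\to\bbr$,
\[
\E\tr\Phi(S_{\ge k})\le\E\tr\Phi(C^kR_k).
\]
\end{thm}

For $N=1$ and $\Phi(x)=x^2$, this is, up to the constant, the iterated jackknife bound $\Var S-K_1'-\dots-K_{k-1}'\le J_k'$ of \cite[Proposition 1.5]{DH}, in which $J_k'=2^{-k}\E R_k^2$; see also \cite{BH,BGS}. Deslandes and Houdr\'e explore two ways of passing from the variance to other convex functions. The first, through $\Phi$-entropies, is blocked at the third order unless $\Phi$ is quadratic, by a theorem of Wolff \cite{Wo}. The second \cite[Theorem 2.1]{DH} extends an inequality of Ivanisvili, van Handel and Volberg \cite{IHV} beyond the hypercube. It applies to Banach space valued functions, but has normalized biased signs in place of the $\eps_i$'s, and these are not uniformly bounded. We keep the interpolation behind this second approach, and show that for convex trace functions the bias can be removed.

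Let us recall what else is known. The Gaussian model for \eqref{eq:main} is the Maurey--Pisier inequality \cite{Pi}. On the hypercube, Pisier \cite{Pi} proved its analogue for $p$-th powers of a norm with a constant of order $\log n$. Talagrand \cite{Ta} showed that this factor is needed in $\ell_\infty$, and that for real functions it can be replaced by a constant depending on $p$. Wagner \cite{Wa} removed it for $p=\infty$. The closest earlier result is \cite[Proposition 4.2]{IHV}, which gives a dimension-free bound in spaces of finite cotype; in $L^p(\bbr)$, or in $L^p(S_p)$ with $S_p$ the Schatten class, that bound is of order $p$. On general product spaces, the moment inequalities of Boucheron, Bousquet, Lugosi and Massart \cite{BBLM} and their matrix versions, due to Paulin, Mackey and Tropp \cite{PMT} (see also \cite{HT}), control $S-\E S$ through the variance proxy $\sum_i\E((\Delta_iS)^2|X)$. They have small constants, which ours do not. On the other hand, \eqref{eq:main} keeps the whole Rademacher sum. So it sees the boundedness of the signs and the non-commutativity of the $\Delta_iS$'s, and it requires no moment beyond the first (Section~\ref{sec:app}). We have not found \eqref{eq:main} in the literature, even for $N=1$.

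We now collect some elementary tools. Inequalities between matrices refer to the semidefinite order, scalars stand for multiples of the identity, and $\|\cdot\|$ is the operator norm. For a random matrix $Z$, let $\tau(Z):=\E\tr Z$, let $\|Z\|_p:=\tau(|Z|^p)^{1/p}$ and let $\|Z\|_\infty$ be the essential supremum of $\|Z\|$. For integrable Hermitian $Z$ and $W$, write
\[
Z\preceq W\quad\text{if}\quad \tau(\Phi(Z))\le\tau(\Phi(W))\ \text{ for every convex }\Phi:\bbr\to\bbr .
\]

\begin{lem}\label{order}
\begin{enumerate}[label=(\roman*)]
\item $\E(Z|\mathcal G)\preceq Z$ for any $\sigma$-field $\mathcal G$. If $\E W=0$ and $0\le c\le c'$, then $cW\preceq c'W$.
\item If $Z_s\preceq c_sW$, with $c_s>0$ and $c=\int c_s\,\mu(ds)<\infty$, then $\int Z_s\,\mu(ds)\preceq cW$.
\item If $\E Z=0$, if $W$ is symmetric, and if $\tau((|Z|-\theta)_+)\le\tau((|W|-\theta)_+)$ for all $\theta>0$, then $Z\preceq2W$.
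\end{enumerate}
\end{lem}

\begin{proof}
The function $\tr\Phi$ is convex on $\HN$, so (i) and (ii) follow from Jensen's inequality. In (iii), for $\theta\ge0$,
\[
\tau((\pm Z-\theta)_+)\le2\tau((W-\theta)_+)\le\tau((\pm2W-\theta)_+),
\]
and a convex function is an affine function plus a mixture of the functions $(\pm x-\theta)_+$, $\theta\ge0$.
\end{proof}

Parts (i) and (ii) will be used without further mention. Splitting the eigenvalues of $Z$ at level $1$ gives
\begin{equation}\label{dual}
|\tau(HZ)|\le\|H\|_1+\|H\|_\infty\,\tau((|Z|-1)_+),
\end{equation}
with equality for $H=\sgn(Z)\one_{|Z|>1}$. In particular, $\tr(|A|-1)_+$ is the maximum of $\tr(HA)-\tr|H|$ over Hermitian contractions $H$, so it is $1$-Lipschitz for the trace norm. If $H$ is Hermitian and the real variables $\zeta_i$ are orthonormal, then expanding $\E(H-\sum_i\zeta_i\E(\zeta_iH))^2\ge0$ gives Bessel's inequality
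\begin{equation}\label{bessel}
\sum_i\big(\E(\zeta_iH)\big)^2\le\E H^2 .
\end{equation}
Finally, if $A,B\in\HN$ have orthonormal eigenbases $(e_a)$, $(e_b')$ and eigenvalues $(\lambda_a)$, $(\mu_b)$, then for any function $\varphi$,
\begin{equation}\label{spec}
\langle e_a,(\varphi(A)-\varphi(B))e_b'\rangle=(\varphi(\lambda_a)-\varphi(\mu_b))\langle e_a,e_b'\rangle .
\end{equation}
Hence a scalar inequality between products of the form $(\varphi(\lambda)-\varphi(\mu))(\psi(\lambda)-\psi(\mu))$ implies the same inequality between the traces $\tr[(\varphi(A)-\varphi(B))(\psi(A)-\psi(B))]$.

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item For sums of independent terms and even $\Phi$, we have $\tau(\Phi(R/2))\le\tau(\Phi(S-\E S))$. So \eqref{eq:main} is then two-sided, whatever the laws of the terms.
\item One cannot replace $\tr\Phi$ by an arbitrary convex function on $\HN$. Talagrand's example, placed on the diagonal, shows that no absolute constant works for the operator norm.
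\item Nor can convex order be replaced by a comparison of tails. For the majority of an odd number $n$ of signs, $|S-\E S|=1$ while $\pr(R\ne0)=O(n^{-1/2})$.
\item The constant given by our proof is very large, and we have not tried to reduce it.
\end{enumerate}
\end{rem}

\section{A semigroup bound on the hypercube}

In this section $x$ is uniform on $\{-1,1\}^n$, $\eps$ is an independent copy of $x$, and all functions are $\HN$-valued. Let $x^i$ be $x$ with its $i$-th coordinate flipped, and let
\[
D_if(x):=\frac{f(x)-f(x^i)}2,\qquad L:=\sum_iD_i,\qquad P_t:=e^{-tL},\qquad\nabla_\eps f:=\sum_i\eps_iD_if,
\]
\[
\cE(f,g):=\sum_i\tau(D_if\,D_ig)=\tau(g\,Lf).
\]
By \cite[Lemma 2.1]{IHV}, $P_tg(x)=\E g(x\xi)$ and $D_iP_tg(x)=(e^{2t}-1)^{-1/2}\E(\zeta_ig(x\xi))$, where the $\xi_i$'s are independent signs of mean $e^{-t}$ and the $\zeta_i$'s are their standardizations. So, by \eqref{bessel},
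\begin{equation}\label{grad}
\sum_i(D_iP_tg)^2\le\frac{\|g\|_\infty^2}{e^{2t}-1}\le\frac{\|g\|_\infty^2}{2t}.
\end{equation}
Both main theorems will be deduced from the following one.

\begin{thm}\label{cube}
There is an absolute constant $C_0$ such that $LP_tf\preceq C_0t^{-1/2}\nabla_\eps f$, for all $t>0$ and all $f:\{-1,1\}^n\to\HN$.
\end{thm}

For the rest of the section we fix $f$ and set
\[
\kappa:=\tau\big((|\nabla_\eps f|-1)_+\big).
\]
Since $\nabla_\eps P_Tf=P_T\nabla_\eps f\preceq\nabla_\eps f$, replacing $f$ by $P_Tf$ does not increase $\kappa$. Hence each bound on $\cE(f,g)$ proved below also holds for $\cE(f,P_Tg)$, $T\ge0$.

Here is the idea. By duality, we would like to write $\sqrt t\,\cE(f,P_tg)$ as $\tau(H\nabla_\eps f)$, for some $H(x,\eps)$ no larger than $g$ in $L^1$ and in $L^\infty$. In the Gaussian case one takes $H=g(rx+\lambda\eps)$, with $r^2+\lambda^2=1$. On the cube, such a point may lie outside $[-1,1]^n$, where the multilinear extension of $g\ge0$ need not be positive, and the $L^1$ bound is lost. We extend $\sqrt g$ instead, and then square. This keeps positivity and mass, and the error it creates is orthogonal to gradients (Lemma~\ref{lift}). The other lemmas control the size of $H$. Passing to a square root in order to obtain two bounds simultaneously is inspired by Pisier's approach to the interpolation of Hardy spaces \cite{Pi2}.

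\subsection{A truncation lemma}

We first weaken the $L^\infty$ requirement in \eqref{dual}. We use the noncommutative Khintchine inequality in $L^1$ of Lust-Piquard and Pisier \cite{LP}, in its dual form and with the constant $\sqrt3\le2$ of Haagerup and Musat \cite{HM}:
\begin{equation}\label{khin}
\parbox{0.85\textwidth}{if $u_1,\dots,u_n\in\HN$ and $\sum_iu_i^2\le1$, then there is a Hermitian $H_0(\eps)$ such that $\|H_0\|_\infty\le2$ and $\E(\eps_iH_0)=u_i$ for all $i$.}
\end{equation}
A factorization similar to the one in the next proof is used by Cadilhac \cite{Ca}.

\begin{lem}\label{trunc}
Let $H=H(x,\eps)$ be Hermitian, let $v_i:=\E_\eps(\eps_iH)$ and let $\nu(H):=\|\sum_iv_i^2\|_\infty^{1/2}$. Then
\[
|\tau(H\nabla_\eps f)|\le2\|H\|_1+13\sqrt\kappa\,\|H\|_2+4\kappa\,\nu(H).
\]
\end{lem}

\begin{proof}
Fix $x$, and let $A_i:=D_if(x)$, $W:=\sum_i\eps_iA_i$ and $\kappa_x:=\E_\eps\tr(|W|-1)_+$. Let $(a_i)$ minimize $\frac12\sum_i\tr(A_i-a_i)^2$ among the Hermitian tuples with $\sum_ia_i^2\le16$. This convex problem is strictly feasible, so there is a Lagrange multiplier $\Lambda\ge0$ such that
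\[
A_i-a_i=\Lambda a_i+a_i\Lambda,\qquad\Lambda\Big(16-\sum_ia_i^2\Big)=0 .
\]
We begin by bounding $\tr\Lambda$. Let $e$ be the projection onto the range of $\Lambda$, let $e^\perp:=1-e$, and take $H_0$ from \eqref{khin} with $u_i=a_i/4$. Then
\[
H_1:=H_0-e^\perp H_0e^\perp=eH_0+e^\perp H_0e
\]
satisfies $\|H_1\|\le4$ and $\tr|H_1|\le4\tr e$. So $\E_\eps\tr(H_1W)\le4\tr e+4\kappa_x$, by \eqref{dual}. On the other hand, as $e^\perp(A_i-a_i)e^\perp=0$,
\begin{align*}
\E_\eps\tr(H_1W)&=\frac14\sum_i\tr\big(a_i(A_i-a_i)\big)+\frac14\sum_i\big(\tr a_i^2-\tr(e^\perp a_ie^\perp)^2\big)\\
&\ge\frac12\tr\Big(\Lambda\sum_ia_i^2\Big)+\frac14\tr\Big(e\sum_ia_i^2\Big)=8\tr\Lambda+4\tr e .
\end{align*}
Hence $\tr\Lambda\le\kappa_x/2$. With $Q:=\sum_i\eps_ia_i$, it follows that
\begin{equation}\label{WQ}
|\E_\eps\tr(H(W-Q))|\le2\tr\Lambda\,\Big\|\sum_ia_iv_i\Big\|\le4\kappa_x\Big\|\sum_iv_i^2\Big\|^{1/2}.
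\end{equation}
This holds for any Hermitian $H$. Applied to $\sgn(W-Q)$, together with \eqref{bessel}, it gives $\E_\eps\tr|W-Q|\le4\kappa_x$, and therefore $\E_\eps\tr(|Q|-1)_+\le5\kappa_x$.

Let now $Z:=\sgn(Q)(|Q|-2)_+$ and $\pi:=\one_{|Q|>2}$, and let a superscript $i$ denote the flip of $\eps_i$. The function defining $Z$ is $1$-Lipschitz and vanishes on $[-2,2]$, so \eqref{spec} gives
\[
\tr(Z-Z^i)^2\le\tr\big((Q-Q^i)^2(\pi+\pi^i)\big)=4\tr\big(a_i^2(\pi+\pi^i)\big).
\]
Since $Z$ is odd in $\eps$, the Poincar\'e inequality on the cube, applied to each entry, yields
\[
\E_\eps\tr Z^2\le\frac14\sum_i\E_\eps\tr(Z-Z^i)^2\le32\,\E_\eps\tr\pi\le160\kappa_x .
\]
To conclude, write $W=(Q-Z)+Z+(W-Q)$ and average over $x$. For the three terms, use respectively $\|Q-Z\|\le2$, the Cauchy--Schwarz inequality and \eqref{WQ}.
\end{proof}

\subsection{Two kinds of test functions}

\begin{lem}\label{lift}
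Let $h:\{-1,1\}^n\to\HN$, let $s>0$ and let $b:=P_sh$. Then
\[
|\cE(f,P_{s/2}(b^2))|\le s^{-1/2}\big(2\|b\|_2^2+13\sqrt\kappa\,\|h\|_2\|h\|_\infty+12\kappa\|h\|_\infty^2\big).
\]
\end{lem}

\begin{proof}
Extend $b$ and $h$ to $\bbr^n$ as multilinear polynomials with Hermitian coefficients. Let $r:=e^{-s/2}$ and $\lambda:=\sqrt{1-r^2}$, so that $\lambda^2\le s\le\lambda^2/r^2=e^s-1$. Set
\[
z_i:=x_i(r+\lambda\eps_i),\qquad H:=b(z)^2\ge0 .
\]
Given $x$, the $z_i$'s are independent, with $\E_\eps z_i=rx_i$ and $\E_\eps z_i^2=1$. These are also the first two moments of a sign of mean $rx_i$. As $H$ has degree at most two in each variable, $\E_\eps H=P_{s/2}(b^2)$, and so $\|H\|_1=\|b\|_2^2$.

Next, write $b(z)=a+z_ia'$, where $a$ and $a'$ do not depend on $z_i$. Averaging $\eps_iH$ over $\eps_i$ gives $\lambda x_i(aa'+a'a)+2r\lambda a'^2$. Matching moments as before in the other variables, we get
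\begin{equation}\label{vi}
v_i:=\E_\eps(\eps_iH)=\frac\lambda r\,D_iP_{s/2}(b^2)+2r\lambda\,w_i,\qquad w_i:=P_{s/2}\big((D_ib)^2\big).
\end{equation}
Now $w_i$ does not depend on $x_i$, while $D_if$ is odd in $x_i$. Thus $\tau(w_iD_if)=0$, and
\[
\tau(H\nabla_\eps f)=\frac\lambda r\,\cE(f,P_{s/2}(b^2)).
\]

Let us bound $\nu(H)$. By \eqref{grad}, the first term of \eqref{vi} contributes at most $\|h\|_\infty^2$. Moreover, $0\le w_i\le\|h\|_\infty^2$ and, again by \eqref{grad}, $\sum_iw_i\le\|h\|_\infty^2/(2s)$. Hence $\sum_i(2r\lambda w_i)^2\le2\|h\|_\infty^4$, and $\nu(H)\le3\|h\|_\infty^2$.

Finally, $b(z)=h(y)$, where the $y_i:=e^{-s}z_i$ are independent and symmetric under the joint law of $(x,\eps)$. They satisfy $\E y_i^2\le1$ and $\E y_i^4=e^{-4s}(1+4r^2\lambda^2)\le1$. For $A,B\in\HN$,
\[
\E\tr(A+y_iB)^4=\tr A^4+\E y_i^2\,\big(4\tr(A^2B^2)+2\tr(ABAB)\big)+\E y_i^4\,\tr B^4,
\]
and the middle coefficient is non-negative since $|\tr(ABAB)|\le\tr(A^2B^2)$. Replacing the $y_i$'s by uniform signs, one at a time, can therefore only increase $\E\tr h(y)^4$. Thus $\|H\|_2\le\|h\|_4^2\le\|h\|_2\|h\|_\infty$, and Lemma~\ref{trunc} gives the result.
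\end{proof}

For $\rho\ge0$ and $\delta>0$, we split $\rho$ into its parts above and below the level $\delta$:
\begin{equation}\label{split}
\rho=\rho^\sharp+\rho^\flat,\qquad\rho^\sharp:=\frac{\rho^2}{\rho+\delta},\qquad\rho^\flat:=\frac{\delta\rho}{\rho+\delta}\le\delta .
\end{equation}
When $\delta$ is of order one, the upper part can be treated directly.

\begin{lem}\label{top}
Let $0\le g\le1$, $t>0$, $0<\delta\le1$ and $\rho:=P_tg$. Then $|\cE(f,\rho^\sharp)|\le15\,\delta^{-1}t^{-1/2}(\tau(g)+\kappa)$.
\end{lem}

\begin{proof}
Let $k:=\rho/(\rho+\delta)$ and $\gamma:=\delta^{-1}(2t)^{-1/2}$, and write $\rho^i$, $k^i$ for the values of $\rho$, $k$ at $x^i$. The resolvent identity gives $D_ik=\delta(\rho+\delta)^{-1}(D_i\rho)(\rho^i+\delta)^{-1}$. Multiplying by the adjoint and using \eqref{grad},
\[
\sum_i(D_ik)^2\le(\rho+\delta)^{-1}\sum_i(D_i\rho)^2\,(\rho+\delta)^{-1}\le\gamma^2 .
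\]
We have $\rho^\sharp=\rho k$ and $D_i(\rho k)=\frac12(\rho+\rho^i)D_ik+\frac12(D_i\rho)(k+k^i)$. After pairing with $D_if$, the change of variables $x\mapsto x^i$ allows us to replace $\rho^i$ by $\rho$ and $k^i$ by $k$ in this formula. Therefore, with $\re Y:=(Y+Y^*)/2$,
\[
\cE(f,\rho^\sharp)=\tau(H\nabla_\eps f),\qquad H:=\re(\rho\,\nabla_\eps k)+\re(k\,\nabla_\eps\rho).
\]
Let $Y$ be either $\rho\nabla_\eps k$ or $k\nabla_\eps\rho$. Since $\rho,k\le1$ and $k^2\le\rho^2/\delta^2$, we have $\E_\eps YY^*\le\gamma^2\rho^2$ and $\E_\eps Y^*Y\le\gamma^2$. The first bound gives $\|Y\|_2\le\gamma\tau(g)^{1/2}$ and, by concavity of $\tr\sqrt{\cdot}$, also $\|Y\|_1\le\gamma\tau(g)$. As $(\re Y)^2\le\frac12(YY^*+Y^*Y)$, the two bounds and \eqref{bessel} give $\nu(\re Y)\le\gamma$. By Lemma~\ref{trunc}, $|\cE(f,\rho^\sharp)|\le21\gamma(\tau(g)+\kappa)$.
\end{proof}

\subsection{A decomposition along the heat flow}

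To apply Lemma~\ref{lift}, we need square roots of low frequency. For $\rho\ge0$, let
\[
\cI(\rho):=\cE(\sqrt\rho,\sqrt\rho).
\]
By Lieb's theorem \cite{Li}, $\tr(\sqrt A\sqrt B)$ is jointly concave in $A,B\ge0$. So $\cI$ is convex, and it is clearly positively homogeneous and translation invariant. Consequently,
\begin{equation}\label{fisher}
\cI(\rho+\rho')\le\cI(\rho)+\cI(\rho'),\qquad\cI(P_s\rho)\le\cI(\rho).
\end{equation}
Let $\delta_j:=\exp(-10\cdot4^j)$, $j\ge1$.

\begin{lem}\label{levels}
Let $0\le g\le1$ and $t>0$. There is a finite decomposition $P_tg=\sum_{j\ge0}\rho_j$, with $\rho_j\ge0$ for all $j$ and $\|\rho_j\|_\infty\le2\delta_j$ for $j\ge1$, such that
\[
\sum_{j\ge0}4^{-j}\cI(\rho_j)\le\frac{800\,\tau(g)}t .
\]
\end{lem}

\begin{proof}
Let $0\le\rho\le1$, let $\eta:=P_s\rho$, and split $\eta$ at a level $\delta$ as in \eqref{split}. We claim that
\begin{equation}\label{claim}
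\cI(\eta^\flat)\le\cI(\rho),\qquad\cI(\eta^\sharp)\le\frac{\tau(\rho)}s\log\Big(1+\frac1\delta\Big).
\end{equation}
Differentiation shows that $\sqrt{\delta u/(u+\delta)}$ is a $1$-Lipschitz function of $\sqrt u$, and that $u/\sqrt{u+\delta}$ is a $2$-Lipschitz function of $\sqrt{u+\delta}$. By \eqref{spec}, $\cI(\eta^\flat)\le\cI(\eta)\le\cI(\rho)$ and $\cI(\eta^\sharp)\le4\cI(\eta+\delta)$. Let $F(0)=0$ and $F'(u)=\log(1+u/\delta)$. From $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$, \eqref{spec} and \eqref{fisher}, we get for $0\le u\le s$,
\[
-\frac{d}{du}\tau(F(P_u\rho))=\cE\big(P_u\rho,\log(P_u\rho+\delta)\big)\ge4\cI(P_u\rho+\delta)\ge4\cI(\eta+\delta).
\]
Since $F\ge0$, integration gives $4s\,\cI(\eta+\delta)\le\tau(F(\rho))\le\tau(\rho)\log(1+1/\delta)$. This proves \eqref{claim}.

We may assume that $g\ne0$. Call a finite decomposition admissible if $\rho_j\ge0$ for all $j$ and $\|\rho_j\|_\infty\le2\delta_j$ for $j\ge1$. Let $\Theta(s)$ be the infimum of $\sum_j4^{-j}\cI(\rho_j)$ over the admissible decompositions of $P_sg$. Given one of them, split $\eta_j:=P_s\rho_j$ at the level $\delta_{j+1}$, and set
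\[
\rho_0':=\eta_0^\sharp+\eta_1^\sharp,\qquad\rho_j':=\eta_{j-1}^\flat+\eta_{j+1}^\sharp\quad(j\ge1).
\]
This is an admissible decomposition of $P_{2s}g$, because $\delta_j+2\delta_{j+1}\le2\delta_j$. Since $\rho_j\le P_sg\le1$, \eqref{fisher} and \eqref{claim} give
\[
\sum_j4^{-j}\cI(\rho_j')\le\frac14\sum_j4^{-j}\cI(\rho_j)+\sum_j4^{1-j}\,\frac{11\cdot4^{j+1}\tau(\rho_j)}s .
\]
Hence $2s\,\Theta(2s)\le\frac12s\,\Theta(s)+352\,\tau(g)$. The trivial decomposition shows that $s\,\Theta(s)\le s\,\cI(g)\to0$ as $s\to0$. Iterating, $t\,\Theta(t)\le704\,\tau(g)$.
\end{proof}

\begin{lem}\label{approx}
Let $0\le g\le1$ and $t>0$. Then $P_tg=G+q$, where $G$ and $q$ are Hermitian and, for an absolute constant $c$,
\[
|\cE(f,P_tG)|\le c\,t^{-1/2}(\tau(g)+\kappa),\qquad\|q\|_1\le\frac{\tau(g)}8,\qquad\|q\|_\infty\le82 .
\]
\end{lem}

\begin{proof}
Take the $\rho_j$'s of Lemma~\ref{levels} and let $s:=t/640^2$. For each $j$, with $m:=4^j$ and $u:=s/m$, define
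\[
M_j:=\sum_{\ell=0}^m\binom{2m}\ell(Id-P_u)^\ell P_u^{m-\ell},\qquad h_j:=M_j\sqrt{\rho_j},\qquad b_j:=P_sh_j .
\]
Let $G:=\sum_jb_j^2$ and $q:=P_tg-G$.

On Walsh functions of degree $k$, the operator $P_sM_j$ is the multiplication by the probability that a binomial variable of parameters $2m$ and $1-e^{-uk}$ is at most $m$. This number lies in $[0,1]$, and is at least $1-2uk$ by Markov's inequality. By Parseval's identity,
\[
\|b_j\|_2^2\le\tau(\rho_j),\qquad\|\sqrt{\rho_j}-b_j\|_2^2\le2s\,4^{-j}\cI(\rho_j).
\]
Using the Cauchy--Schwarz inequality twice,
\[
\|q\|_1\le\sum_j2\tau(\rho_j)^{1/2}\|\sqrt{\rho_j}-b_j\|_2\le2\sqrt{\frac{1600s}t}\;\tau(g)=\frac{\tau(g)}8 .
\]

Next, the norm of $M_j$, on $L^2$ or on $L^\infty$, is at most $\sum_\ell\binom{2m}\ell2^\ell\le9^m$. Let $\beta_j:=81^{4^j}\|\rho_j\|_\infty^{1/2}$. Since $\rho_j\le1$,
\[
\|h_j\|_\infty^2\le\beta_j,\qquad\|h_j\|_2\|h_j\|_\infty\le\beta_j\tau(g)^{1/2},\qquad\sum_j\beta_j\le81+\sqrt2\sum_{j\ge1}(81e^{-5})^{4^j}\le82 .
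\]
Thus $0\le G\le82$, and so $\|q\|_\infty\le82$. Finally, as $t\ge s/2$, summing the bounds of Lemma~\ref{lift} gives
\[
|\cE(f,P_tG)|\le s^{-1/2}\big(2\tau(g)+13\cdot82\sqrt{\kappa\,\tau(g)}+12\cdot82\,\kappa\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{cube}}

Let $\Gamma(t)$ be the least constant such that, for all Hermitian $g$,
\begin{equation}\label{Gamma}
|\cE(f,P_tg)|\le\Gamma(t)\big(\|g\|_1+\kappa\|g\|_\infty\big).
\end{equation}
Clearly $\Gamma(t)\le\|Lf\|_\infty$, so that $\sqrt t\,\Gamma(t)\to0$ as $t\to0$.

Let $0\le g\le1$, and split $\rho:=P_tg$ at the level $\delta:=1/656$. Lemma~\ref{approx}, applied to $\rho^\flat/\delta$, gives $P_t\rho^\flat=G+q$ with
\[
|\cE(f,P_tG)|\le c\,t^{-1/2}(\tau(g)+\kappa),\qquad\|q\|_1\le\frac{\tau(g)}8,\qquad\|q\|_\infty\le\frac18 .
\]
Now $P_{3t}g=P_{2t}\rho^\sharp+P_tG+P_tq$. Using Lemma~\ref{top} for the first term and \eqref{Gamma} for the last one, we get, for an absolute constant $c'$,
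\[
|\cE(f,P_{3t}g)|\le\Big(\frac{c'}{\sqrt t}+\frac{\Gamma(t)}8\Big)(\tau(g)+\kappa).
\]
Apply this to the positive and negative parts of a Hermitian $g$ with $\|g\|_\infty=1$. It follows that $\Gamma(3t)\le2c't^{-1/2}+\Gamma(t)/4$, and hence
\[
\sqrt{3t}\,\Gamma(3t)\le4c'+\tfrac12\sqrt t\,\Gamma(t).
\]
Iterating, $\sqrt t\,\Gamma(t)\le8c'$ for all $t>0$.

Let $Z:=\sqrt t\,LP_tf/(8c')$. Since $\cE(f,P_tg)=\tau(g\,LP_tf)$, the choice $g=\sgn(Z)\one_{|Z|>1}$ in \eqref{Gamma} gives $\tau((|Z|-1)_+)\le\kappa$. As $f$ is arbitrary, we may replace it by $f/\theta$, and obtain
\[
\tau((|Z|-\theta)_+)\le\tau((|\nabla_\eps f|-\theta)_+),\qquad\theta>0 .
\]
By Lemma~\ref{order}(iii), $Z\preceq2\nabla_\eps f$. \qed

\section{Connections with the jackknife decompositions}

\subsection{General product spaces}

We return to the setting of the introduction. For $\alpha\in[0,1]$, the operator $T_\alpha:=\prod_i(Id-\alpha d_i)$ resamples each variable with probability $\alpha$ and averages. Let
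\[
\mathcal A_\alpha:=-\frac{dT_\alpha}{d\alpha}=\sum_id_i\prod_{j\ne i}(Id-\alpha d_j),\qquad\text{so that}\qquad S-\E S=\int_0^1\mathcal A_\alpha S\,d\alpha .
\]
For a real square integrable $S$, multiplying this identity by $S$ and taking expectations gives the decomposition of the variance in \cite[Section 2.1]{DH}. We bound the integrand itself.

\begin{prop}\label{fixed}
There is an absolute constant $C_1$ such that $\mathcal A_\alpha S\preceq C_1\alpha^{-1/2}R$, for all $\alpha\in(0,1]$.
\end{prop}

\begin{proof}
Let first $\alpha\le1/4$, and define $t$ by $e^{-t}=1-2\alpha$. For $\sigma\in\{-1,1\}^n$, let $X_i^\sigma$ be $X_i$ if $\sigma_i=1$ and $X_i'$ otherwise, and let $f(\sigma):=S(X^\sigma)$. With $\sigma^0:=(1,\dots,1)$, we have $T_\alpha S=\E(P_tf(\sigma^0)|X)$. Both sides are polynomials in $\alpha$, and differentiation gives
\[
\mathcal A_\alpha S=2e^t\,\E\big(LP_tf(\sigma^0)\,|\,X\big).
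\]
Let $\sigma$ be uniform and independent of everything else. Since $(X^\sigma,X^{-\sigma})$ has the law of $(X,X')$, the matrix $LP_tf(\sigma)$ has the law of $LP_tf(\sigma^0)$, and $\nabla_\eps f(\sigma)$ has the law of $\nabla_\eps f(\sigma^0)=R/2$. Theorem~\ref{cube}, applied conditionally on $(X,X')$, thus gives $\mathcal A_\alpha S\preceq C_0e^tt^{-1/2}R$. This is enough, as $e^t\le2$ and $t\ge2\alpha$.

Let now $\alpha>1/4$. Let the random set $J$ contain each index independently with probability $\alpha$, let $Y$ agree with $X'$ on $J$ and with $X$ elsewhere, and let $X''$ be a third independent copy of $X$. Write $S(Y;i,y)$ for $S(Y)$ with its $i$-th argument set to $y$, and let
\[
W:=\sum_{i\in J}\big(S(Y;i,X_i)-S(Y;i,X_i'')\big).
\]
Then $\E(W|X)=\alpha\mathcal A_\alpha S$. Given $(J,Y)$, the terms of $W$ are independent and symmetric. So $W$ has the law of
\[
\sum_{i\in J}\eps_i\big(S(Y;i,X_i)-S(Y)\big)+\sum_{i\in J}\eps_i\big(S(Y)-S(Y;i,X_i'')\big).
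\]
Each of these two sums has the law of $\sum_{i\in J}\eps_i\Delta_iS$, which is a conditional expectation of $R$. Hence $\mathcal A_\alpha S\preceq(2/\alpha)R\preceq4\alpha^{-1/2}R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Integrating Proposition~\ref{fixed} gives, more precisely, $S-T_\alpha S\preceq2C_1\sqrt\alpha\,R$ for all $\alpha\in(0,1]$. Take $\alpha=1$.
\end{proof}

\subsection{Iterated jackknives}

The next proof uses the random partition device of decoupling theory, see \cite{dPG}.

\begin{proof}[Proof of Theorem \ref{iter}]
Let
\[
\mathcal A_\alpha^{[k]}:=\sum_{|I|=k}\ \prod_{i\in I}d_i\prod_{j\notin I}(Id-\alpha d_j).
\]
This operator annihilates the Hoeffding components of order $\ell<k$, and multiplies those of order $\ell\ge k$ by $\binom\ell k(1-\alpha)^{\ell-k}$. By the beta integral,
\begin{equation}\label{taylor}
S_{\ge k}=\int_0^1k\alpha^{k-1}\mathcal A_\alpha^{[k]}S\,d\alpha .
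\end{equation}
Give the indices independent uniform colors $\chi(i)\in\{1,\dots,k\}$, and call a set of $k$ indices rainbow if it has all the colors. Let $\mathcal A^{(r)}$ be the operator $\mathcal A_\alpha$ in the variables of color $r$ only, and let $\mathcal R^{(r)}:=\sum_{\chi(i)=r}\eps_i\Delta_i$. The product $\mathcal A^{(1)}\cdots\mathcal A^{(k)}$ is the sum defining $\mathcal A_\alpha^{[k]}$, restricted to the rainbow sets. Thus
\begin{equation}\label{color}
\mathcal A_\alpha^{[k]}=\frac{k^k}{k!}\,\E_\chi\,\mathcal A^{(1)}\cdots\mathcal A^{(k)}.
\end{equation}
Fix the coloring. Operators of different colors commute. We may therefore apply Proposition~\ref{fixed} to one color at a time, conditionally on the variables $(X_i,X_i',\eps_i)$ of the other colors, and get
\[
\mathcal A^{(1)}\cdots\mathcal A^{(k)}S\preceq C_1^k\alpha^{-k/2}\,\mathcal R^{(1)}\cdots\mathcal R^{(k)}S .
\]
If $\omega_1,\dots,\omega_k$ are further independent uniform signs, then
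\[
\mathcal R^{(1)}\cdots\mathcal R^{(k)}S=\E_\omega\Big(\omega_1\cdots\omega_k\sum_{|I|=k}\Big(\prod_{i\in I}\omega_{\chi(i)}\eps_i\Big)\Delta_IS\Big),
\]
since only the rainbow sets survive. For fixed $\omega$, the matrix inside the expectation has the law of $R_k$ given $\eps_0=\omega_1\cdots\omega_k$. Unconditionally it has the law of $R_k$, and so $\mathcal R^{(1)}\cdots\mathcal R^{(k)}S\preceq R_k$. As $k^k/k!\le e^k$ and $\int_0^1k\alpha^{k/2-1}d\alpha=2$, \eqref{taylor} and \eqref{color} give $S_{\ge k}\preceq2(eC_1)^kR_k$.
\end{proof}

\section{Some applications}\label{sec:app}

Given $(X,X')$, $R$ is a Rademacher series and $R_k$ is a Rademacher chaos. So the known bounds on convex trace functions of these objects now apply to $S$. Below, $C$ is the constant of Theorem~\ref{main}, and $V:=\sum_i(\Delta_iS)^2$.

\subsection{Pisier's inequality in Schatten classes}

\begin{cor}\label{pisier}
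For every $f:\{-1,1\}^n\to\HN$, we have $f-\E f\preceq2C\,\nabla_\eps f$. For every function $f$ from $\{-1,1\}^n$ to the complex matrices of any given size, and all $1\le p\le\infty$,
\[
\|f-\E f\|_{L^p(S_p)}\le2C\,\Big\|\sum_i\eps_iD_if\Big\|_{L^p(S_p)} .
\]
\end{cor}

\begin{proof}
Here $R=2\sum_{i\in J}\eps_iD_if(X)$, where $J:=\{i:X_i\ne X_i'\}$ is independent of $X$. So $R\preceq2\nabla_\eps f$. For the second statement, apply the first to $\left(\begin{smallmatrix}0&f\\f^*&0\end{smallmatrix}\right)$, and let $p\to\infty$ for the endpoint.
\end{proof}

\subsection{Tails and moments}

The first bound below uses the functions $\Phi(x)=(|x|-\theta)_+$ rather than powers or exponentials. It gives a Gaussian tail as soon as $V$ is typically bounded, and charges the exceptional event only through a first moment.

\begin{cor}
For every integrable $\HN$-valued $S$, and all $\theta,\sigma>0$,
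\[
\pr\big(\|S-\E S\|>2C\theta\big)\le N\,\frac{\sigma^2}{\theta^2}\,e^{-\theta^2/(2\sigma^2)}+\frac1\theta\,\E\big(\one_{\|V\|>\sigma^2}\tr\sqrt V\big).
\]
\end{cor}

\begin{proof}
By Markov's inequality and Theorem~\ref{main}, the probability is at most $\theta^{-1}\tau((|R|-\theta)_+)$. When $\|V\|>\sigma^2$, use $\E_\eps\tr|R|\le\tr\sqrt V$. Otherwise, use $x_+\le e^{\lambda x}/(e\lambda)$ with $\lambda=\theta/\sigma^2$, together with the bound $\E_\eps\tr e^{\lambda R}\le\tr e^{\lambda^2V/2}$ of \cite{Tr}.
\end{proof}

\begin{cor}
Let $p\ge1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta_iS=a_i+b_i$, where the $a_i$'s and $b_i$'s are Hermitian functions of $(X,X')$, then
\[
\|S-\E S\|_{2p}\le C\,\Big\|\sum_i|a_i|\Big\|_{2p}+C\sqrt{2p-1}\,\Big\|\Big(\sum_ib_i^2\Big)^{1/2}\Big\|_{2p}.
\]
\item Let $\sigma^2:=\|V\|$ and $v^2:=\sup_{\tr|M|^2\le1}\sum_i|\tr(M\Delta_iS)|^2$. If $p\ge\log N$, then
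\[
\big(\E\|S-\E S\|^{2p}\big)^{1/2p}\le5C\,\big(\E(\sigma+p^{3/4}\sqrt{\sigma v})^{2p}\big)^{1/2p}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
(i) If $-B\le A\le B$, then $\tr A^{2p}\le\tr B^{2p}$, as is seen in an eigenbasis of $A$. This bounds $\sum_i\eps_ia_i$. For the other part, use the Khintchine inequality $\E_\eps\tr(\sum_i\eps_ib_i)^{2p}\le(2p-1)^p\tr(\sum_ib_i^2)^p$, see \cite{MJ}.

(ii) With independent standard Gaussians $g_i$, we have $R\preceq\sqrt{\pi/2}\sum_ig_i\Delta_iS$. By \cite[Theorem 2.7 and (1.10)]{BBH},
\[
\Big(\frac1N\,\E_g\tr\Big(\sum_ig_i\Delta_iS\Big)^{2p}\Big)^{1/2p}\le2\sigma+2p^{3/4}\sqrt{\sigma v},
\]
and $N^{1/2p}\le\sqrt e$.
\end{proof}

In (i), the first term carries no factor growing with $p$, which a comparison with Gaussian multipliers could not give. In (ii), the leading term is free of the factor $\sqrt{\log N}$ that comes with the bounds of \cite{PMT}.

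\subsection{Higher order concentration}

Let $N=1$. Let $\Delta^{(k)}S$ be the array whose entry at $\mathbf i=(i_1,\dots,i_k)$ is $\Delta_{\{i_1,\dots,i_k\}}S$ if the indices are distinct, and $0$ otherwise. For an array $a$ and a partition $\mathcal P$ of $\{1,\dots,k\}$, let $\|a\|_{\mathcal P}$ be the supremum of $\sum_{\mathbf i}a_{\mathbf i}\prod_{B\in\mathcal P}y^{(B)}_{\mathbf i_B}$ over the arrays $y^{(B)}$ of Euclidean norm one. The following is an analogue, for arbitrary independent variables, of the inequalities of Adamczak and Wolff \cite{AW} for smooth functions.

\begin{cor}
For every real integrable $S$ and all $p\ge2$, with $C_k$ depending only on $k$,
\[
\|S_{\ge k}\|_p\le C_k\sum_{\mathcal P}p^{|\mathcal P|/2}\,\big(\E\|\Delta^{(k)}S\|_{\mathcal P}^p\big)^{1/p}.
\]
\end{cor}

\begin{proof}
By Jensen's inequality, replacing the signs $\eps_1,\dots,\eps_n$ in $R_k$ by standard Gaussians costs a factor $(\pi/2)^{k/2}$. By Lata{\l}a's theorem \cite{La} and decoupling \cite{dPG}, a Gaussian chaos of order $k$, with symmetric coefficients $a$ vanishing on the diagonals, has $L^p$ norm at most $C_k\sum_{\mathcal P}p^{|\mathcal P|/2}\|a\|_{\mathcal P}$. Apply this conditionally on $(X,X')$, and use Theorem~\ref{iter}.
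\end{proof}

\subsection{The Poisson case}

\begin{cor}
Let $\eta$ and $\eta'$ be independent Poisson point processes with the same finite intensity measure, and let their points carry independent uniform signs $\eps_z$. For every bounded measurable $\HN$-valued functional $F$,
\[
F(\eta)-\E F(\eta)\preceq2C\Big(\sum_{z\in\eta}\eps_z\big(F(\eta)-F(\eta-\delta_z)\big)+\sum_{z\in\eta'}\eps_z\big(F(\eta)-F(\eta+\delta_z)\big)\Big).
\]
\end{cor}

\begin{proof}
Given the points of $\eta+\eta'$, the process $\eta$ is a uniform random subset of them. Encode this subset by a point $x$ of a hypercube, and write $F(\eta)=f(x)$. Then $F(\eta')=f(-x)$, and the expression in parentheses is $2\nabla_\eps f$. By Corollary~\ref{pisier}, applied conditionally to $f$ and to $-f$,
\[
F(\eta)-\E F(\eta)\preceq f(x)-f(-x)=\big(f(x)-\E_xf\big)+\big(\E_xf-f(-x)\big)\preceq4C\,\nabla_\eps f .\qedhere
\]
\end{proof}

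\end{document}
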